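# Worst-Case Capacity Region Loss of the Compound Broadcast Channel with Confidential Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity region of the compound *broadcast channel with confidential messages* (BCC) is known to be continuous in the uncertainty set. For finite alphabets and finite uncertainty sets, we determine how far and in which directions it can move. Suppose that, in the sense of the less noisy order, receiver 1 loses at most $\alpha$ bits, while receiver 2 loses at most $\beta$ and gains at most $\gamma$ bits. Then the losses of common and confidential rate lie in the convex hull of $[0,\beta]\times[0,\alpha+\gamma]$ and $(\alpha,0)$. No smaller convex, downward closed set works for all alphabets. For uncertainty sets at total variation distance $\epsilon<1$, the regions are consequently within $3H_2(\epsilon/2)+\frac{\epsilon}{2}\log\big((|\mathcal Y|-1)(|\mathcal Z|-1)^2\big)$ of each other. If the input alphabet size and the number of states are unrestricted, the leading term $\frac32\epsilon\log\frac1\epsilon$ is optimal even for binary outputs, and the coefficient of $\epsilon$ is optimal up to an error that vanishes as both output alphabets grow.

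## I. Introduction

Wyner [1] showed that channel noise can protect a message from an eavesdropper. Csiszár and Körner [2] added a common message, which the eavesdropper must decode, and obtained the *broadcast channel with confidential messages* (BCC).

These models assume perfect channel state information (CSI). In a *compound channel* the users know only an uncertainty set, one member of which governs the entire transmission. Schaefer and Boche [3] gave a multi-letter formula for the strong secrecy capacity region of the compound BCC. Since the uncertainty set is itself an estimate, one would like to know how much rate an error in this set can cost.

Boche, Schaefer and Poor [4] proved continuity for the compound wiretap channel by adapting a method of Leung and Smith [5]. Grigorescu, Boche, Schaefer and Poor [6, Thm. 2] extended this to the compound BCC; see also [7]. For output alphabets of sizes $a$ and $b$ and uncertainty sets at distance $\epsilon$, their bound on the distance between the regions is
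$$12H_2(\epsilon)+4\epsilon\log(ab)+4\epsilon\log\max\{a,b\}.\tag{1}$$
Sharper estimates for entropic quantities are available [8]–[11], including estimates in terms of the input dimension [12]. Put $t=\epsilon/2$ and $f_k(t)=H_2(t)+t\log(k-1)$. Inserting Zhang's coupling argument [8] into the proof in [6] reduces (1) to
$$\max\{f_a(t),f_b(t)\}+f_a(t)+f_b(t).\tag{2}$$
This approach bounds each rate separately and keeps the auxiliary random variables fixed. It leaves open which losses can occur together once the code is adapted to the new channel.

Our main contribution answers this question for finite alphabets and state sets. Theorem 2 gives the smallest convex, downward closed set of rate losses that is valid for all alphabets, under a hypothesis weaker than closeness in total variation. Receiver 2 can cause a loss in both rates, whereas receiver 1 is charged only once, although it decodes both messages. This improves (2) to $f_a(t)+2f_b(t)$. Theorem 4 shows that, over arbitrary finite input alphabets and state sets, the new bound is optimal

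- in its leading term as $\epsilon\to0$, for all $a,b\ge2$;
- in its linear term, for $a,b\geq 8$, up to a coefficient error $O(\min\{a,b\}^{-1/3})$;
- up to $9\epsilon$ for every $\epsilon\le2/3$, when $a\ge b\ge6$.

The leading term is one eighth of that in (1). For $b=2$ it cannot be attained without channel uncertainty (Theorem 5).

Section II recalls the model. Section III contains the continuity bounds and the matching examples, and Section IV compares them with the case of perfect CSI.

*Notation:* Logarithms are to base 2, $H_2$ is the binary entropy, and $x^+=\max\{x,0\}$. We write $I(P,W)$ for the mutual information of a channel $W$ with input law $P$. The symmetric channel $\mathsf S_\tau$ replaces its input, with probability $\tau$, by a uniformly chosen different letter. The erasure channel $\mathsf E_\lambda$ delivers its input with probability $\lambda$ and outputs "?" otherwise. All alphabets and state sets are finite.

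## II. Compound Broadcast Channel with Confidential Messages

Let $\mathcal X$ be the input alphabet, and let $\mathcal Y$ and $\mathcal Z$ be the output alphabets of receivers 1 and 2.

**Definition 1.** A *compound BCC* is a family $\mathfrak W=\{(W_s,V_s):s\in\mathcal S\}$ of pairs of memoryless channels from $\mathcal X$ to $\mathcal Y$ and to $\mathcal Z$. The outputs in state $s$ are denoted by $Y_s^n$ and $Z_s^n$.

### A. Codes for Compound Broadcast Channels

A code of length $n$ maps independent uniform messages $M_0,M_1$ stochastically to $X^n$. Receiver 1 estimates $(M_0,M_1)$ and receiver 2 estimates $M_0$. Neither the encoder nor the decoders depend on $s$.

**Definition 2.** The *capacity region* $\mathcal C(\mathfrak W)$ is the closure of the set of rate pairs $(R_0,R_1)$ of code sequences for which both average error probabilities and the leakage $I(M_1;Z_s^n)$ tend to zero for all $s$.

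### B. Capacity Results

For a Markov chain $U-T-X^n$, let $\mathcal R_n(\mathfrak W,U,T,X^n)$ consist of all $(R_0,R_1)\in\mathbb R_+^2$ with
$$nR_0\le\min_s\min\{I(U;Y_s^n),I(U;Z_s^n)\},$$
$$nR_1\le\min_sI(T;Y_s^n|U)-\max_sI(T;Z_s^n|U).$$

**Theorem 1** ([3]; see [6, Thm. 1]). *The region $\mathcal C(\mathfrak W)$ is the closed convex hull of the union of the sets $\mathcal R_n(\mathfrak W,U,T,X^n)$ over all $n$ and all $U-T-X^n$.*

## III. Continuity of the Compound BCC Capacity Region

### A. Distances between Compound Broadcast Channels and Sets

As in [6], let $d(W,\widetilde W)=\max_x\sum_y|W(y|x)-\widetilde W(y|x)|$. The distance $D(\mathfrak W_1,\mathfrak W_2)$ is the larger of the two Hausdorff distances, with respect to $d$, between the families of channels to receiver 1 and between the families of channels to receiver 2. For rate regions, $D_R$ is the Hausdorff distance with respect to the $\ell_1$ norm.

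We also compare channels that share an input alphabet but may have different output alphabets.

**Definition 3.** For channels $W,\widetilde W$ with outputs $Y,\widetilde Y$, let
$$\Delta(W,\widetilde W)=\sup_{T-X-(Y,\widetilde Y)}\big[I(T;Y)-I(T;\widetilde Y)\big].$$

This is the secrecy capacity of the pair $(W,\widetilde W)$ [2]. It vanishes exactly when $\widetilde W$ is less noisy than $W$ [13]. Approximate orders of this kind were used for quantum capacities in [14].

**Definition 4.** We call $\mathfrak W_2$ an *$(\alpha,\beta,\gamma)$-perturbation* of $\mathfrak W_1$ if for each $(\widetilde W,\widetilde V)\in\mathfrak W_2$ there are states $s,s',s''$ of $\mathfrak W_1$ with
$$\Delta(W_s,\widetilde W)\le\alpha,\qquad\Delta(V_{s'},\widetilde V)\le\beta,\qquad\Delta(\widetilde V,V_{s''})\le\gamma.$$

### B. Worst-Case Loss of the Capacity Region

The first two lemmas rest on known arguments, namely telescoping [2], [5] and maximal coupling [8].

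**Lemma 1.** *If $(U,T)-X^n-(Y^n,\widetilde Y^n)$, then*
$$I(T;Y^n|U)-I(T;\widetilde Y^n|U)\le n\Delta(W,\widetilde W).$$

*Proof.* Generate the two outputs independently given $X^n$, and put $O_i=(U,Y^{i-1},\widetilde Y_{i+1}^n)$. Exchanging one output at a time shows that the left side equals
$$\sum_{i=1}^n\big[I(T;Y_i|O_i)-I(T;\widetilde Y_i|O_i)\big].\tag{3}$$
Given any value of $O_i$, we have $T-X_i-(Y_i,\widetilde Y_i)$. Thus every term is at most $\Delta(W,\widetilde W)$. ∎

By Theorem 1 and Lemma 1, every $(R_0,R_1)\in\mathcal C(\mathfrak W)$ satisfies
$$R_0\le\min_s\max_PI(P,V_s),\qquad R_1\le\min_s\Delta(W_s,V_s).\tag{4}$$

**Lemma 2.** *If $d(W,\widetilde W)\le2t\le1$, then*
$$\Delta(W,\widetilde W)\le\min\{f_{|\mathcal Y|}(t),\ H_2(t)+t\log|\mathcal X|\}.$$

*Proof.* Couple the outputs maximally given $X$. The indicator $E$ of $Y\ne\widetilde Y$ then has mean at most $t$, and
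$$I(T;Y)-I(T;\widetilde Y)\le I(T;Y|\widetilde Y)\le I(X;Y|\widetilde Y).$$
The last term is at most $H(Y|\widetilde Y)\le f_{|\mathcal Y|}(t)$ by Fano's inequality. It is also at most $H(E)+I(X;Y|\widetilde Y,E)\le H_2(t)+t\log|\mathcal X|$. ∎

The next lemma lets receiver 1 decode both layers jointly, as in ordinary superposition coding [15, Sec. 5.3]. It removes the constraint involving $I(U;Y_s^n)$.

**Lemma 3.** *Let $U-T-X^n$ and $\ell=\max_sI(T;Z_s^n|U)$. If $R_0\ge0$, $R_1>0$ and, for all $s$,*
$$nR_0\le I(U;Z_s^n),\quad nR_1+\ell\le I(T;Y_s^n|U),\quad n(R_0+R_1)+\ell\le I(T;Y_s^n),$$
*then $(R_0,R_1)\in\mathcal C(\mathfrak W)$.*

*Proof.* See Appendix A. ∎

A set in $\mathbb R_+^2$ is *downward closed* if it contains $[0,x]\times[0,y]$ whenever it contains $(x,y)$.

**Theorem 2.** *For $\alpha,\beta,\gamma\ge0$ let*
$$\Lambda=\operatorname{conv}\Big(\big([0,\beta]\times[0,\alpha+\gamma]\big)\cup\{(\alpha,0)\}\Big).$$
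*If $\mathfrak W_2$ is an $(\alpha,\beta,\gamma)$-perturbation of $\mathfrak W_1$, then*
$$\mathcal C(\mathfrak W_1)\subseteq\mathcal C(\mathfrak W_2)+\Lambda.\tag{5}$$
*Every convex, downward closed subset of $\mathbb R_+^2$ that can replace $\Lambda$ in (5), for all such pairs on all alphabets, contains $\Lambda$.*

*Proof. 1) Inclusion.* The right side of (5) is closed and convex. By Theorem 1 it suffices to consider $(R_0,R_1)\in\mathcal R_n(\mathfrak W_1,U,T,X^n)$. Let $\ell=\max_sI(T;Z_s^n|U)$, evaluated for $\mathfrak W_1$. By Lemma 1 and the chain rule, the outputs in every state of $\mathfrak W_2$ satisfy
$$\begin{aligned}
I(U;\widetilde Z^n)&\ge n(R_0-\beta),& I(T;\widetilde Y^n|U)&\ge n(R_1-\alpha)+\ell,\\
I(T;\widetilde Z^n|U)&\le\ell+n\gamma,& I(T;\widetilde Y^n)&\ge n(R_0+R_1-\alpha)+\ell.
\end{aligned}\tag{6}$$
If $R_1>\alpha+\gamma$, Lemma 3 gives $((R_0-\beta)^+,R_1-\alpha-\gamma)\in\mathcal C(\mathfrak W_2)$. The loss lies in $[0,\beta]\times[0,\alpha+\gamma]$.

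If $R_1\le\alpha+\gamma$, take both auxiliary variables in Theorem 1 equal to $T$. Since $I(T;\widetilde Z^n)\ge I(U;\widetilde Z^n)$, we obtain
$$\big((R_0-\max\{\beta,\alpha-R_1\})^+,\,0\big)\in\mathcal C(\mathfrak W_2).$$
The loss either lies in the same rectangle or has $\ell_1$ norm at most $\alpha$. In both cases it belongs to $\Lambda$.

*2) Minimality.* Let receiver 2 be noiseless. Let the channel to receiver 1 have capacity $\alpha$ in $\mathfrak W_1$ and capacity zero in $\mathfrak W_2$. Then $(\alpha,0)\in\mathcal C(\mathfrak W_1)$ and $\mathcal C(\mathfrak W_2)=\{(0,0)\}$, so the loss $(\alpha,0)$ is needed.

For the other corner, take inputs $(X_0,X_1,X_2)\in\mathbb Z_m\times\mathbb Z_k\times\mathbb Z_m$, and let $X_j^*$ be the output of $\mathsf S_{\tau_j}$ on $X_j$. Write $\langle O_0,O_1,O_2\rangle$ for the channel that draws $J$ uniformly from $\{0,1,2\}$ and outputs $(J,O_J)$, with all erasures merged into one letter. Define
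$$\begin{aligned}
W&=\langle X_0,X_1,X_2\rangle,&V'&=\langle X_0,?,?\rangle,&V''&=\langle X_0,?,X_2^*\rangle,\\
\widetilde W&=\langle X_0,X_1^*,X_2\rangle,&\widetilde V'&=\langle X_0^*,?,?\rangle,&\widetilde V''&=\langle X_0,?,X_2\rangle.
\end{aligned}\tag{7}$$
Let $\mathfrak W_1=\{(W,V'),(W,V'')\}$ and $\mathfrak W_2=\{(\widetilde W,\widetilde V'),(\widetilde W,\widetilde V'')\}$. By data processing and Fano's inequality, this is a perturbation with
$$\alpha=\tfrac13f_k(\tau_1),\qquad\beta=\tfrac13f_m(\tau_0),\qquad\gamma=\tfrac13f_m(\tau_2).\tag{8}$$
Every nonnegative triple arises in this way when $k$ and $m$ are large enough.

With uniform $T=X$ and $U=X_0$, Theorem 1 shows that $\mathcal C(\mathfrak W_1)$ contains $(\frac13\log m,\frac13\log k+\gamma)$. On $\mathcal C(\mathfrak W_2)$, (4) gives
$$R_0\le\tfrac13\log m-\beta,\qquad R_1\le\Delta(\widetilde W,\widetilde V'')=\tfrac13\sup I(T;X_1^*)=\tfrac13\log k-\alpha.$$
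Hence a loss of at least $(\beta,\alpha+\gamma)$, coordinatewise, is needed. ∎

*Remark 1.* Control of $\Delta$ is also necessary for uniform continuity. The region of the BCC $(W,\widetilde W)$ contains $(0,\Delta(W,\widetilde W))$, while that of $(\widetilde W,\widetilde W)$ has $R_1=0$. Therefore any notion of closeness of channels that guarantees $D_R\le\delta$ for all BCCs forces $\Delta\le\delta$.

**Theorem 3.** *Let $|\mathcal Y|=a\ge2$, $|\mathcal Z|=b\ge2$, $\epsilon\in(0,1)$ and $t=\epsilon/2$. If $D(\mathfrak W_1,\mathfrak W_2)\le\epsilon$, then*
$$D_R(\mathcal C(\mathfrak W_1),\mathcal C(\mathfrak W_2))\le\delta^*(\epsilon,a,b):=f_a(t)+2f_b(t)\le t\log\frac{e^3ab^2}{t^3}.\tag{9}$$
*In the first inequality, $f_a(t)$ and $f_b(t)$ may each be replaced by $H_2(t)+t\log|\mathcal X|$.*

*Proof.* By Lemma 2, each compound BCC is an $(f_a(t),f_b(t),f_b(t))$-perturbation of the other, and likewise with the stated replacements. Points of $\Lambda$ have $\ell_1$ norm at most $\alpha+\beta+\gamma$. The second inequality follows from $H_2(t)\le t\log(e/t)$. ∎

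### C. Optimality in Total Variation Distance

Let $\omega(\epsilon,a,b)$ be the supremum of $D_R(\mathcal C(\mathfrak W_1),\mathcal C(\mathfrak W_2))$ over all pairs with $|\mathcal Y|=a$, $|\mathcal Z|=b$ and $D(\mathfrak W_1,\mathfrak W_2)\le\epsilon$. The input alphabet and the state sets are arbitrary and may depend on $\epsilon$.

We need two converse estimates, which are proved in Appendices B and C.

**Lemma 4.** *Fix an input alphabet of size $r\ge2$ and $\lambda_0\in(0,1)$. As $\tau\to0$, uniformly in $\lambda\in[0,\lambda_0]$,*
$$\Delta(\mathsf S_\tau,\mathsf E_\lambda)\le(1-\lambda)\log r-f_r(\tau)+o(\tau).$$

For $m\ge2$ and $s,x\in\mathbb Z_m$, define binary-output channels by
$$\mathsf G_s(1|x)=\frac{(x+s)\bmod m}{m-1}.$$
At the uniform input, each has mutual information $c=1-\frac1m\sum_{x=0}^{m-1}H_2(\frac{x}{m-1})$.

**Lemma 5.** *Fix $m$. Let $Y_s^n$ and $Z^n$ be the outputs of $\mathsf G_s$ and $\mathsf E_\tau$ on $X^n$. As $\tau\to0$, uniformly in $n$ and in the law of $(T,X^n)$,*
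$$\frac1m\sum_sI(T;Y_s^n)-I(T;Z^n)\le n\big(c-\tau\log m+o(\tau)\big).$$

**Theorem 4.** *Let $t=\epsilon/2$.*

*(a) For all fixed $a,b\ge2$,*
$$\lim_{\epsilon\to0}\frac{\omega(\epsilon,a,b)}{\epsilon\log(1/\epsilon)}=\frac32.$$

*(b) For fixed $a,b\ge8$ and $r=\lfloor\min\{a,b\}^{1/3}\rfloor$, as $\epsilon\to0$,*
$$\omega(\epsilon,a,b)\ge t\log\frac{e^3ab^2}{t^3}-9t\log\frac r{r-1}-o(t).$$

*(c) For $a\ge b\ge6$ and $0<\epsilon\le2/3$, we have $\omega(\epsilon,a,b)\ge\delta^*(\epsilon,a,b)-9\epsilon$.*

*Proof. 1) Leading term.* The upper bound is Theorem 3. For the lower bound it suffices to take $a=b=2$, since output letters may remain unused. We use the states to enforce an input distribution under which all three losses occur.

Start with inputs $(A,B,C)\in\{0,1\}^3$ and Bernoulli$(t)$ noise $N$. Form two compound BCCs as after (7), from channels with the outputs
$$W:B,\quad V':A,\quad V'':C\oplus N,\qquad\widetilde W:B\oplus N,\quad\widetilde V':A\oplus N,\quad\widetilde V'':C.$$
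Fix a rational $\mu\in(0,1/2)$. Let $(B,C)$ equal $(0,0),(1,0),(1,1)$ with probabilities $1-2\mu,\mu,\mu$. Let $C'$ be the output of $\mathsf S_{1/4}$ on $C$. Let $A$ be an independent bit with rational law and $0<H(A)<I(C';B)$. Denote the law of $(A,B,C)$ by $P$.

For $L$ such that $LP$ is integer valued, take as the new input alphabet the set of words of length $L$ and type $P$. Let $\mathfrak W_1^L$ and $\mathfrak W_2^L$ consist of the above channel pairs applied to coordinate $j$ of the input, for all $j\in\mathbb Z_L$. Their distance is at most $\epsilon$.

*Outer bound for $\mathfrak W_2^L$.* The functions
$$F_0=H(A\oplus N)-H_2(t),\qquad F_1=H(B\oplus N|C)-H_2(t)$$
are concave in the law of $(A,B,C)$. Take $(R_0,R_1)\in\mathcal R_n(\mathfrak W_2^L,U,T,X^n)$, and let $P_j$ be the time-averaged law of coordinate $j$. The states that use this coordinate give
$$nR_0\le I(X^n;\widetilde Z'^n)\le nF_0(P_j),$$
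$$nR_1\le I(T;\widetilde Y^n|U)-I(T;C^n|U)\le I(X^n;\widetilde Y^n|C^n)\le nF_1(P_j).$$
Every input has type $P$, so $\frac1L\sum_jP_j=P$. By concavity, all of $\mathcal C(\mathfrak W_2^L)$ satisfies
$$\begin{aligned}R_0&\le F_0(P)=H(A)-H_2(t)+O(t),\\ R_1&\le F_1(P)=H(B|C)-(1-\mu)H_2(t)+O(t).\end{aligned}\tag{10}$$
Here and below we use that adding $N$ changes the entropy of a constant bit by $H_2(t)$, and that of a bit with a fixed nondegenerate law by $O(t)$. The error terms do not depend on $L$.

*Inner bound for $\mathfrak W_1^L$.* On the original channels choose $U=(A,C')$ and $T=(U,B)$. For small $t$, both $I(C';B)$ and $I(C';C\oplus N)$ exceed $H(A)$. The corner of $\mathcal R_1$ is therefore given by $r_0=H(A)$ and
$$\begin{aligned}r_1&=H(B|C')+H(C\oplus N|B,C')-H(C\oplus N|C')\\&=H(B|C)+(1-2\mu)H_2(t)+O(t).\end{aligned}\tag{11}$$
Indeed, at $t=0$ the first line equals $H(B|C,C')=H(B|C)$. Moreover, $C$ is nondegenerate given $C'$, and it is constant given $(B,C')$ exactly when $B=0$.

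Take $L$ independent copies of $(U,T,(A,B,C))$. Change as few of the input triples as possible to obtain a word $(w_i)_{i\in\mathbb Z_L}$ of type $P$. The expected fraction $\theta_L$ of changed positions tends to zero. At time $i\in\mathbb Z_L$, send the cyclic shift $(w_{i+j})_{j\in\mathbb Z_L}$, which is an admissible input letter.

In each state, a receiver then observes its original channel applied to $w$, up to a cyclic shift of time. Couple this output with the output for the unmodified word so that they agree at unchanged positions. By Fano's inequality, each has conditional entropy at most $LH_2(\theta_L)=o(L)$ given the other. Hence all information quantities defining $\mathcal R_L$, with auxiliaries $U^L,T^L$, are within $o(L)$ of $L$ times their single-letter values.

Thus $\mathcal C(\mathfrak W_1^L)$ contains points tending to $(r_0,r_1)$ as $L\to\infty$. Together with (10) and (11), this gives $\omega\ge(3-3\mu)H_2(t)-O(t)$. Letting $t\to0$ and then $\mu\to0$ proves (a).

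*2) Linear term.* Put $k=a-r^2-2$ and $m=b-r^2-r$. Since $a,b\ge r^3$ and $r\ge2$,
$$k,m\ge2,\qquad\min\{k/a,\,m/b\}\ge1-r^{-1}-r^{-2}\ge(1-r^{-1})^2.\tag{12}$$
Fix $\eta>0$ so small that $p=1-2\eta$ and $q=p-\eta\log m$ are positive, and let $t<\eta$. The input is
$$(A_0,A,B_0,B_1,B_2)\in\mathbb Z_r\times\mathbb Z_r\times\mathbb Z_m\times\mathbb Z_k\times\mathbb Z_m.$$
Let $N$ now be uniform on $\mathbb Z_r\setminus\{0\}$. The table lists the possible outputs of each channel, with their probabilities in brackets.

| Channel | Outputs |
|---|---|
| $W_s$ | $(A_0,A)\ [p]$; $\ B_1\ [\eta]$; $\ \mathsf G_s(B_2)\ [\eta]$ |
| $\widetilde W_s$ | $(A_0,A)\ [p]$; $\ (A_0,A+N)\ [t]$; $\ B_1\ [\eta-t]$; $\ \mathsf G_s(B_2)\ [\eta]$ |
| $V'$ | $A_0\ [q]$; $\ B_0\ [\eta]$; $\ ?\ [1-q-\eta]$ |
| $\widetilde V'$ | $A_0\ [q]$; $\ A_0+N\ [t]$; $\ B_0\ [\eta-t]$; $\ ?\ [1-q-\eta]$ |
| $V''$ | $(A_0,A)\ [q]$; $\ (A_0,A+N)\ [t]$; $\ A_0\ [1-q-t]$ |
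| $\widetilde V''$ | $(A_0,A)\ [q]$; $\ B_2\ [t]$; $\ A_0\ [1-q-t]$ |

An entry containing $N$ shares its subalphabet with the corresponding entry without $N$. Otherwise, different entries of a channel and its perturbed version use disjoint subalphabets. Thus $a$ and $b$ output letters suffice. Let $\mathfrak W_1$ consist of the pairs $(W_s,V')$ and $(W_s,V'')$ for $s\in\mathbb Z_m$, and define $\mathfrak W_2$ likewise. Each perturbation moves mass $t$, so $D(\mathfrak W_1,\mathfrak W_2)\le\epsilon$.

A uniform $r$-ary symbol that is delivered correctly with probability $x$, and shifted by $N$ with probability $t$, contributes $x\log r-\psi(x)$ bits, where
$$\psi(x)=(x+t)f_r\Big(\frac t{x+t}\Big)-t\log r=t\log\frac{e\,x\,(r-1)}{rt}+O(t^2).$$
Take uniform $T=X$ and $U=(A_0,B_0)$. Since $q\log r+\eta\log m\le p\log r$, the region $\mathcal C(\mathfrak W_1)$ contains the point
$$r_0=q\log r+\eta\log m,\qquad r_1=(p-q)\log r+\eta\log k+\eta c+\psi(q).$$
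On $\mathcal C(\mathfrak W_2)$, the capacity of $\widetilde V'$ gives
$$R_0\le r_0-\psi(q)-t\log m.\tag{13}$$

To bound $R_1$, realize $\widetilde W_s$ and $\widetilde V''$ with a common switch $J$, independent of the input, that takes the values $1,2,3$ with probabilities $p+t,\eta-t,\eta$:

- If $J=1$, both receivers see $A_0$. They also see $A$ through $\mathsf S_{t/(p+t)}$ and $\mathsf E_{q/(p+t)}$, respectively.
- If $J=2$, they see $B_1$ and $A_0$, respectively.
- If $J=3$, receiver 1 sees $\mathsf G_s(B_2)$. Receiver 2 sees $B_2$ with probability $t/\eta$ and $A_0$ otherwise.

Given either receiver's output, $J$ is independent of the input. Revealing $J^n$ therefore changes none of the information quantities in $\mathcal R_n$.

Condition on $J^n$. In $I(T;\widetilde Y_s^n|U)$, exchange receiver 1's outputs for receiver 2's at the positions with $J\in\{1,2\}$, one at a time as in (3). A position with $J=1$ costs at most $\Delta(\mathsf S_{t/(p+t)},\mathsf E_{q/(p+t)})$, which Lemma 4 bounds with $\lambda_0=q/p$. A position with $J=2$ costs at most $\log k$.

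The remaining difference concerns the positions with $J=3$. It is conditioned on $U$ and on receiver 2's other outputs, and this conditioning does not depend on $s$. Discarding $A_0$ from receiver 2's outputs at these positions can only increase the difference. We may therefore average over $s$ and apply Lemma 5 with $\tau=t/\eta$.

The minimum over $s$ is at most the average. Taking the expectation over $J^n$, we obtain, uniformly in $n,U,T$,
$$\begin{aligned}R_1&\le(p-q)\log r-\psi(p)+(\eta-t)\log k+\eta c-t\log m+o(t)\\&=r_1-\psi(p)-\psi(q)-t\log(km)+o(t).\end{aligned}\tag{14}$$
Adding the losses in (13) and (14) yields
$$\omega\ge t\log\frac{e^3pq^2(1-1/r)^3km^2}{t^3}-o(t).$$
As $\eta\to0$ we have $p,q\to1$, so (b) follows from (12).

*3) Finite distance.* Use (7) with $k=\lfloor a/3\rfloor$, $m=\lfloor b/3\rfloor$ and $\tau_0=\tau_1=\tau_2=3t$. It requires $2m+k\le a$ and $2m+1\le b$ output letters, and its distance is at most $\epsilon$. By (8),
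$$\omega\ge\tfrac13f_k(3t)+\tfrac23f_m(3t).$$
Since $b-1\le7(m-1)$,
$$f_b(t)-\tfrac13f_m(3t)\le t\log\frac{e(b-1)}t-t\log\frac{m-1}{3t}\le t\log(21e)<6t.$$
The same estimate holds for $a$ and $k$. The total gap is at most $18t=9\epsilon$. ∎

## IV. Discussion

The shape of $\Lambda$ reflects the two roles of receiver 2. The common rate suffers when its channel gets worse, and the confidential rate suffers when its channel gets better. In a compound BCC these changes can take place in different states. With perfect CSI, stronger bounds hold.

**Theorem 5.** *Under the assumptions of Theorem 3, suppose that $\mathfrak W_1$ and $\mathfrak W_2$ have one state each. Then*
$$D_R(\mathcal C(\mathfrak W_1),\mathcal C(\mathfrak W_2))\le f_a(t)+f_b(t)+H_2(t)+t\log a.\tag{15}$$
*If $b=2$, then also*
$$D_R(\mathcal C(\mathfrak W_1),\mathcal C(\mathfrak W_2))\le f_a(t)+H_2(t)+11t.\tag{16}$$

*Proof.* See Appendix D. ∎

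For $b=2$, channel uncertainty thus raises the coefficient of $\epsilon\log(1/\epsilon)$ from at most $1$ to exactly $3/2$. For $a,b\geq8$, (15) and Theorem 4(b) show that it raises the worst-case loss by at least $t(\log(b/a)-9)-o(t)$.

We have not determined the exact coefficient of $\epsilon$ for fixed output alphabets, nor the optimal dependence on $|\mathcal X|$.

## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, no. 8, 1975.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, no. 3, 1978.

[3] R. F. Schaefer and H. Boche, "Robust broadcasting of common and confidential messages over compound channels: Strong secrecy and decoding performance," *IEEE Trans. Inf. Forensics Security*, vol. 9, no. 10, 2014.

[4] H. Boche, R. F. Schaefer, and H. V. Poor, "On the continuity of the secrecy capacity of compound and arbitrarily varying wiretap channels," *IEEE Trans. Inf. Forensics Security*, 2015, arXiv:1409.4752.

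[5] D. Leung and G. Smith, "Continuity of quantum channel capacities," *Commun. Math. Phys.*, 2009, arXiv:0810.4931.

[6] A. Grigorescu, H. Boche, R. F. Schaefer, and H. V. Poor, "Capacity region continuity of the compound broadcast channel with confidential messages," arXiv:1411.0294, 2014.

[7] R. F. Schaefer, A. Grigorescu, H. Boche, and H. V. Poor, "Broadcast channels with confidential messages: Channel uncertainty, robustness, and continuity," in *Physical and Data-Link Security Techniques for Future Communication Systems*. Springer, 2016.

[8] Z. Zhang, "Estimating mutual information via Kolmogorov distance," *IEEE Trans. Inf. Theory*, vol. 53, no. 9, 2007.

[9] M. E. Shirokov, "Tight continuity bounds for the quantum conditional mutual information, for the Holevo quantity and for capacities of quantum channels," arXiv:1512.09047.

[10] M. A. Alhejji and G. Smith, "A tight uniform continuity bound for equivocation," in *Proc. IEEE ISIT*, 2020.

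[11] M. Berta, P. Costa Rico, G. Kossmann, L. Lami, and J. A. Zeiss, "Sharp continuity of quantum conditional entropy," arXiv:2607.24687, 2026.

[12] M. E. Shirokov, "Uniform continuity bounds for information characteristics of quantum channels depending on input dimension and on input energy," arXiv:1610.08870.

[13] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*. North-Holland, 1977.

[14] C. Hirche and F. Leditzky, "Bounding quantum capacities via partial orders and complementarity," *IEEE Trans. Inf. Theory*, vol. 69, no. 1, 2023.

[15] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[16] O. Ozel and S. Ulukus, "Wiretap channels: Implications of the more capable condition and cyclic shift symmetry," arXiv:1110.4613.

## Appendix

### A. Proof of Lemma 3

Fix $0<\zeta<nR_1$, and put $\rho_0=(nR_0-\zeta)^+$ and $\rho_1=nR_1+\ell-\zeta$. Draw $\lfloor2^{L\rho_0}\rfloor$ words $U^L(m_0)$ from $P_U^L$. For each of them, draw $\lfloor2^{L\rho_1}\rfloor$ words $T^L(m_0,m_1)$ through $P_{T|U}^L$. Generate the channel input through $P_{X^n|T}$.

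Apply the packing lemma as in [15, Sec. 5.3]. For every fixed $s$, receiver 2 can decode $M_0$ and receiver 1 can decode $(M_0,M_1)$ with expected error tending to zero, provided that
$$\rho_1<I(T;Y_s^n|U),\qquad\rho_0<I(U;Z_s^n),\qquad\rho_0+\rho_1<I(T;Y_s^n).$$
The last two conditions are needed only if $\rho_0>0$. All required conditions follow from the hypothesis.

Let $g_s(u,v)$ be the relative entropy of $P_{Z_s^n|T=v}$ with respect to $P_{Z_s^n|U=u}$. It is finite on the support of $(U,T)$, and its mean is $I(T;Z_s^n|U)\le\ell$. For a fixed codebook, comparison with the product law $\prod_jP_{Z_s^n|U=U_j(M_0)}$ gives
$$I(M_1;Z_s^{nL}|M_0)\le\mathbb E_{M_0,M_1}\sum_{j=1}^Lg_s\big(U_j(M_0),T_j(M_0,M_1)\big).$$
Over the random codebook, the right side divided by $L$ converges in mean to $I(T;Z_s^n|U)$.

Since $\mathcal S$ is finite, some sequence of codebooks has vanishing errors and $I(M_1;Z_s^{nL}|M_0)\le L\ell+o(L)$ in all states. Use $M_0$ and $(M_0,M_1)$ as the auxiliary variables in Theorem 1. Fano's inequality gives $(\rho_0,\rho_1-\ell)/n\in\mathcal C(\mathfrak W)$. The decoders enter only through Fano's inequality, so they may depend on $s$. Now let $\zeta\to0$. ∎

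### B. Proof of Lemma 4

We use the standard decomposition (see, e.g., [16])
$$I(T;Y)-I(T;Z)=\big[I(X;Y)-I(X;Z)\big]+\big[I(X;Z|T)-I(X;Y|T)\big].\tag{17}$$
Put $\sigma=\tau/(r-1)$ and $\rho=1-r\sigma$. The channel $\mathsf S_\tau$ maps an input law $P$ to $P'=\sigma+\rho P$. The first bracket equals
$$(1-\lambda)\log r-f_r(\tau)-\big[(\log r-H(P'))-\lambda(\log r-H(P))\big].\tag{18}$$
With $\phi(y)=(1+y)\ln(1+y)-y$, we have
$$\log r-H(P)=\frac{\log e}r\sum_x\phi(rP(x)-1),\qquad rP'(x)-1=\rho\,(rP(x)-1).$$
The function $\phi(y)/y^2$ extends to a positive continuous function on $[-1,r-1]$. Hence $\phi(\rho y)\ge\lambda_0\phi(y)$ throughout this interval when $\tau$ is small. The square bracket in (18) is then nonnegative.

The second bracket in (17) is at most $\max_P[\lambda_0H(P)-I(P,\mathsf S_\tau)]$. With $g(y)=-y\log y$, the maximized expression equals $\sum_x\Psi(P(x))$, where
$$\Psi(y)=\lambda_0g(y)-g(\sigma+\rho y)+(1-y)g(\sigma)+yg(1-\tau).$$
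We have $\Psi(0)=\Psi(1)=0$. For small $\tau$, differentiating twice shows that $\Psi$ is convex on $[y_0,1]$, where $y_0=\lambda_0\sigma/(\rho(\rho-\lambda_0))=O(\tau)$. Its maximum is therefore attained on $[0,y_0]$. On this interval,
$$g(\sigma+\rho y)-g(\sigma)\ge\rho y\,g'(\sigma+\rho y_0)\ge y\big(\log(1/\tau)-O(1)\big).$$
Consequently, for a constant $K$ depending only on $r$ and $\lambda_0$,
$$\Psi(y)\le\lambda_0y\log\frac{(K\tau)^{1/\lambda_0}}y\le(K\tau)^{1/\lambda_0}=o(\tau).$$
Summing over the $r$ input letters completes the proof. ∎

### C. Proof of Lemma 5

The rows of $\mathsf G_s$ are distinct, so $I(P,\mathsf G_s)=0$ only if $H(P)=0$. Put $\pi_s=\sum_xP(x)\mathsf G_s(1|x)$. Then
$$\bar I(P):=\frac1m\sum_sI(P,\mathsf G_s)=c-\frac1m\sum_s\big(1-H_2(\pi_s)\big)\le c.$$
Since $\pi_{s+1}-\pi_s=(1-mP(m-1-s))/(m-1)$, equality holds only for uniform $P$. By compactness, for each $\zeta>0$ there is a $K$ such that, for all $P$ and $s$,
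$$H(P)\le\zeta+KI(P,\mathsf G_s),\qquad\log m-H(P)\le\zeta+K\big(c-\bar I(P)\big).\tag{19}$$
Let $\tau\le1/K$, and apply (17) to blocks of length $n$. Telescoping as in (3) and using the first inequality in (19) gives
$$I(X^n;Z^n|T)-I(X^n;Y_s^n|T)\le n\max_P\big[\tau H(P)-I(P,\mathsf G_s)\big]\le n\tau\zeta.\tag{20}$$

For the other bracket, put $\kappa=c-\frac1{nm}\sum_sI(X^n;Y_s^n)\ge0$. Take $Y_s^n$ and $Z^n$ independent given $X^n$. Then
$$I(X^n;Y_s^n)\le I(X^n;Z^n)+I(X^n;Y_s^n|Z^n)\le n\tau\log m+\sum_iI(X_i;Y_{s,i}|Z^{i-1}).$$
Thus the average of $c-\bar I(P_{X_i|Z^{i-1}})$ over $i$ and $Z^{i-1}$ is at most $\kappa+\tau\log m$. The second inequality in (19) now yields
$$\frac1nI(X^n;Z^n)=\frac\tau n\sum_iH(X_i|Z^{i-1})\ge\tau\big(\log m-\zeta-K\kappa-K\tau\log m\big).$$
Together with (20), this bounds the left side of the lemma, divided by $n$, by
$$c-\tau\log m+2\tau\zeta+K\tau^2\log m-(1-K\tau)\kappa.$$
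Since $(1-K\tau)\kappa\ge0$ and $\zeta$ was arbitrary, the lemma follows. ∎

### D. Proof of Theorem 5

For a single state, the converse in [2] shows that $n=1$ suffices in Theorem 1. Fix $U-T-X$ and put
$$\beta'=|I(U;Z)-I(U;\widetilde Z)|,\qquad\gamma'=|I(T;Z|U)-I(T;\widetilde Z|U)|.$$
The inequalities (6) hold with parameters $(f_a(t),\beta',\gamma')$. By the proof of Theorem 2, every point of $\mathcal R_1(\mathfrak W_1,U,T,X)$ is within $f_a(t)+\beta'+\gamma'$ of $\mathcal C(\mathfrak W_2)$.

*1) Proof of (15).* We apply the usual support reduction [15, App. C] to the law of $Y$. For each $u$, the laws of $T$ that induce $P_{Y|U=u}$ form a polytope defined by nonnegativity and $a$ linear equations. Its vertices have at most $a$ support points. Write $P_{T|U=u}$ as a mixture of these vertices, with mixing index $Q$, and set $U'=(U,Q)$.

Then $I(U';Y)=I(U;Y)$ and $I(U';Z)\ge I(U;Z)$, while $I(T;Y)$ and $I(T;Z)$ are unchanged. Replacing $U$ by $U'$ can therefore only enlarge $\mathcal R_1$. So we may assume that $T$ takes at most $a$ values given $U$. Lemma 2, applied for each $u$ with $T$ as the channel input, gives $\gamma'\le H_2(t)+t\log a$. Since $\beta'\le f_b(t)$, (15) follows.

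*2) Proof of (16).* Let $P_\theta$ denote the laws induced by $(1-\theta)V+\theta\widetilde V$. The derivative $\dot P(z|T)$ has absolute value at most $t$. For $0<\theta<1$ put
$$\xi_z=\log\frac{P_\theta(z|U)}{P_\theta(z)},\qquad\xi_z'=\log\frac{P_\theta(z|T)}{P_\theta(z|U)}.$$
Terms with $P_\theta(z|T)=0$ have $\dot P(z|T)=0$ and are omitted. The derivatives of $I(U;Z)$ and $I(T;Z|U)$ are $\sum_z\mathbb E[\dot P(z|T)\xi_z]$ and $\sum_z\mathbb E[\dot P(z|T)\xi_z']$, respectively. Moreover,
$$|\xi_z|+|\xi_z'|\le\log\frac1{P_\theta(z|T)}+2\xi_z^++2(\xi_z')^+.$$
Both positive parts have mean at most 1, because $x^+\le2^x$. Summing over the two letters $z$ and integrating gives
$$\beta'+\gamma'\le8t+\mathbb E\int_{\mathcal I_T}\log\frac1{x(1-x)}\,dx,$$
where $\mathcal I_T$ is the interval traced by $P_\theta(1|T)$. It has length at most $t$. The integrand is positive, convex and symmetric about $1/2$, so the integral is largest on $[0,t]$. There it is at most $t\log(2e/t)\le H_2(t)+3t$. Hence $\beta'+\gamma'\le H_2(t)+11t$, which proves (16). ∎
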